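# Learning a Pool of Shared Hypotheses from Few Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $T$ tasks is labeled by one of $k$ shared hypotheses from a class of VC dimension $d$, and supplies $n$ examples. With $n$ fixed we cannot reliably tell which hypothesis serves which task. We ask whether the pool of hypotheses can still be learned, and how the answer changes if the learner may return $K\ge k$ classifiers. For fixed $k,K$ and large $d$, we show that one integer $r=r(k,K)$ settles both questions. If $n<r$, no learner has vanishing error. If $n\ge r$, the minimax error is $\tilde\Theta\big(\frac1n(d/T)^{1/r}\big)$. We characterize $r$ exactly and find its order for all $k$ and $K$. It equals $k$ when $K=k$, one extra classifier halves it, and every polynomial-size pool needs $r=\Omega(k/\log k)$. If instead each task may take a weighted vote over the pool, then $(1+o(1))\log_2k$ examples per task are necessary and sufficient.

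## 1 Introduction

A mail provider wants to offer a short menu of spam filters. Its users follow a few different standards of what counts as spam, each receives a different kind of mail, and each has labeled only a handful of messages. The provider need not guess the right filter for each user, who can choose one later. It only needs the right filters to be on the menu. Can a large number of users make up for the small number of labels from each?

The model of Crammer and Mansour [5] suits this situation. Their learner outputs a pool of $k$ hypotheses and an association of tasks to hypotheses, with generalization error $\tilde O\big(\sqrt{\log k/n+kd/(Tn)}\big)$. The first term pays for the association, and it does not decrease with the number of tasks. Their bounds leave open whether the pool itself must pay it.

In this paper we evaluate the pool alone, letting each task use its best member. We assume that $k$ hypotheses label all tasks correctly, and allow the learner to output $K$ arbitrary classifiers. We show that the error can be driven to zero exactly when $n\ge r(k,K)$, where

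$$r(k,K)=\Theta\left(\frac{k}{\log(2K/k)}+\log\Big(2+\frac{k}{\log\log 2K}\Big)\right)$$

with absolute constants. The same integer fixes the rate $T^{-1/r}$ for every larger $n$. We also treat the soft association proposed in [5], in which each task uses a convex combination of the pool. Some cases are listed below.

| Output of the learner | Examples per task, necessary and sufficient |
|---|---|
| $k$ classifiers | exactly $k$ |
| $k+1$ classifiers | exactly $\lfloor k/2\rfloor+1$ |
| $k^c$ classifiers, fixed $c>1$ | $\Theta(k/\log k)$ |
| $2^k$ classifiers | $\Theta(\log k)$ |
| as many classifiers as there are self-dual monotone functions of $k$ bits | exactly $2$ |
| $k$ classifiers, soft association | $(1+o(1))\log_2k$ |

Thus soft association is exponentially cheaper than hard association, even though the true association is hard.

**Related Work**

Deng and Qiao [6] sharpened the VC bound of [5] to $O(kd+T\log k)$. They also related the search for a consistent pool to graph coloring, and proved it NP-hard. Their learner must output a classifier for each task. Evaluating a hypothesis space by its best member on each task goes back to Baxter [4]. Vandermeulen and Scott [14] showed that groups of $2k-1$ examples identify a mixture of $k$ distributions. This does not apply here, since tasks that share a hypothesis may all have different input distributions.

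The combinatorial condition we use is an instance of the strong consistency dimension, or relative dual Helly number, from query and online learning [3, 9]. There the larger class is typically given, while we minimize its size. Our proofs use the halving algorithm [12], Hajós' construction [8], Lovász's theorem on Kneser graphs [13], Frankl's random walk bound (see [7]), random covering arrays [11], and Nisan's minimax proof of the hard-core lemma [10].

Closest to our work are Aliakbarpour et al. [1] and Alon et al. [2]. The former showed that a representation can be learned once each sample is large enough to certify non-realizability. For pools and randomly drawn tasks, their theorem implies that $k$ examples per task suffice, at a rate of about $T^{-1/k}$. Lemma 1 builds on their idea. The latter characterized when a bounded sample per task suffices for the worst proper empirical risk minimizer over a finite family of classes. Our lower bounds hold for all learners, proper or not. To our knowledge the dependence on $K$, the matching rates and the separation of soft from hard association are new.

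## 2 Model

Each task $t\in[T]$ has a distribution $D_t$ over examples $(x,y)$ with $y\in\{\pm1\}$, and a sample $S_t$ of $n$ examples from $D_t$. All draws are independent. A *pool* is a tuple $P=(h_1,h_2,\dots)$ of classifiers, and its error is

$$e(P)=\frac1T\sum_te_t(P),\qquad e_t(P)=\min_j\Pr_{D_t}[h_j(x)\ne y].$$

This is the true error of [5] under the best association. A pool *fits* a set of examples if one member labels all of them correctly. It is *consistent* if it fits every $S_t$.

Fix $K\ge k\ge2$ and a class $\mathcal H$ of VC dimension $d\ge1$, satisfying the usual measurability conditions. The tasks are *realizable* if $e(P)=0$ for some $P\in\mathcal H^k$. A learner, possibly randomized, maps the samples to a pool $\hat P$ of $K$ arbitrary classifiers. We write $\mathcal E_K(n,T)$ for the infimum over learners of the supremum of $\mathbb E\,e(\hat P)$ over realizable tasks. Logarithms are binary, and $\tilde O$ hides factors that depend only on $k,K$ or are polylogarithmic in $nT$.

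A family of subsets of $[k]$ is *$r$-wise intersecting* if any $r$ members, not necessarily distinct, have a common element. A *voting rule* is a family that is closed upwards and contains exactly one set from each complementary pair. Equivalently, it is a maximal 2-wise intersecting family, or a self-dual monotone function. Two examples are the *star* $\mathcal S_j=\{A:j\in A\}$ and the majority $\mathrm{Maj}_J$ of a nonempty $J\subseteq[k]$, with ties decided by the least element of $J$.

Given a pool $P$ of size $k$ and a voting rule $R$, the classifier $R\circ P$ predicts the label whose set of supporters lies in $R$. It is correct on $(x,y)$ exactly when the *agreement set* $A_P(x,y)=\{j:h_j(x)=y\}$ lies in $R$.

For $r\ge2$, let $\chi_r$ be the least number of voting rules such that every $r$-wise intersecting family is contained in one of them. Define

$$r(k,K)=\min\{r\ge2:\chi_r\le K\}.$$

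Every $k$-wise intersecting family lies in a star, so $r(k,K)\le k$.

## 3 Hard Association: Generalization Bounds

Our learner finds a consistent pool in $\mathcal H^k$ and applies $K$ voting rules to it. We begin with what consistency implies.

Call $P$ *$(r,\eta)$-refutable* on $D$ if $\eta=0$, or if there are distributions $\nu_1,\dots,\nu_r$ with the following two properties. First, $\eta\nu_i\le D$ as measures. Second, for independent $z_i\sim\nu_i$, the pool fails to fit $\{z_1,\dots,z_r\}$ with probability at least $1/2$.

**Lemma 1.** *Let $n\ge r$ and $\Lambda=4kd\log(2nT+1)$. With probability at least $1-1/(nT)$, whenever $P\in\mathcal H^k$ is consistent and is $(r,\eta_t)$-refutable on $D_t$ for each $t$,*

$$\frac1T\sum_t\eta_t\le\frac{4r}{n}\left[\Big(\frac{2\Lambda}{T}\Big)^{1/r}+\frac{4^r\Lambda\log(2n)}{T}\right].$$

**Proof:** Let $b_0=\lfloor n/r\rfloor$ and fix an integer $1\le b\le b_0$. Cut each $S_t$ into $\lfloor n/(rb)\rfloor$ batches of size $rb$, discarding the rest. Let $\mu(P)$ be the expected number of batches that a fixed pool $P$ fails to fit.

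We use the double sample argument. If $\mu(P)>\Lambda\ge8$, then by Chebyshev's inequality $P$ fails on at least $\Lambda/2$ batches of an independent copy of the data, with probability at least $1/2$. By Sauer's lemma, $\mathcal H^k$ has at most $(2nT+1)^{kd}$ restrictions to the two samples. Swapping each batch with its copy at random shows that some consistent $P$ has $\mu(P)>\Lambda$ with probability at most $2(2nT+1)^{kd}2^{-\Lambda/2}$. The sum over $b$ is at most $1/(nT)$. Assume that none of these events occurs.

Split a batch of task $t$ into $r$ parts of size $b$. Each example in part $i$ can be viewed as coming from $\nu_i$ with probability $\eta_t$. The part contains such an example with probability $1-(1-\eta_t)^b\ge\frac12\min\{1,b\eta_t\}$. If all parts do, the batch is not fit with probability at least $1/2$. Hence

$$\Big\lfloor\frac n{rb}\Big\rfloor\sum_t\min\{1,b\eta_t\}^r\le2^{r+1}\Lambda.\tag{1}$$

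By (1) with $b=b_0\ge n/(2r)$ and Jensen's inequality, the tasks with $\eta_t\le1/b_0$ contribute at most the first term of the bound.

Every other task has $1/(2b)<\eta_t\le1/b$ for some power of two $b\le b_0$. By (1) at most $4^{r+1}\Lambda rb/n$ tasks lie in this range, so their $\eta_t$ sum to at most $4^{r+1}\Lambda r/n$. There are at most $\log(2n)$ ranges. ∎

**Theorem 2.** *Let $r=r(k,K)$. If $n\ge r$ and $T\ge d$, then $\mathcal E_K(n,T)=\tilde O\big(\frac1n(d/T)^{1/r}\big)$.*

**Proof:** Take rules $R_1,\dots,R_K$ such that each $r$-wise intersecting family lies in one of them. A consistent $P\in\mathcal H^k$ exists almost surely. Output $\hat P=(R_1\circ P,\dots,R_K\circ P)$.

Consider a task with $e_t(\hat P)>0$ and put $\eta_t=2^{-k}e_t(\hat P)$. Let $\mathcal F$ consist of the agreement sets that have probability at least $\eta_t$ under $D_t$. The remaining sets have total probability less than $e_t(\hat P)$, so $\mathcal F$ is contained in no $R_i$. Therefore some $A_1,\dots,A_r\in\mathcal F$ have empty intersection. Taking $\nu_i$ to be $D_t$ conditioned on agreement set $A_i$ shows that $P$ is $(r,\eta_t)$-refutable. Now apply Lemma 1, using $d/T\le(d/T)^{1/r}$. ∎

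Next we show that no learner does better. A learner sees how often each small sample occurs, which is more than knowing which pools fit it. So we must build different truths under which small samples have exactly the same law.

Let $X$ be a finite set and $s\ge1$. A finite system $(Z_v)_{v\in V}$ of nonempty sets of examples on $X$ is *$s$-ambiguous* if for each $v$ there is a pool $P_v$ of $k$ labelings of $X$ such that

- $P_v$ fits $Z_v$, and
- for every $w\in V$, $P_v$ fits every subset of $Z_w$ of size at most $s$.

**Lemma 3.** *Suppose that $(Z_v)$ is $s$-ambiguous and no pool of size $K$ fits every $Z_v$. There is $c>0$, depending only on the system and on $s$, such that for $T\ge d>|X|$,*

$$\mathcal E_K(n,T)\ge\frac cn\Big(\frac dT\Big)^{1/(s+1)}\ \text{ for all }n,\qquad\mathcal E_K(n,T)\ge\frac cn\ \text{ for }n\le s.$$

**Proof:** *Matching the laws.* Let $U_v$ be uniform on $Z_v$. Let $\mathcal D$ be the finite set of empirical distributions of nonempty sequences of at most $s$ examples taken from a single $Z_w$. Each $P_v$ has zero error on $U_v$ and on every $D\in\mathcal D$. Average the polarization identity

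$$\sum_{\pi}\delta_{z_{\pi(1)}}\otimes\dots\otimes\delta_{z_{\pi(s)}}=\sum_{\emptyset\ne I\subseteq[s]}(-1)^{s-|I|}\Big(\sum_{i\in I}\delta_{z_i}\Big)^{\otimes s},$$

where $\pi$ ranges over permutations, over independent $z_i\sim U_v$. This gives $U_v^{\otimes s}=\sum_{D\in\mathcal D}a_{v,D}D^{\otimes s}$ with real coefficients. Comparing total masses, $\sum_Da_{v,D}=1$. Choose $\beta>0$ with $\beta a_{v,D}\le1/|\mathcal D|$ for all $v,D$, and define a distribution over tasks by

$$Q_v=\beta\,\delta_{U_v}+\sum_{D\in\mathcal D}\Big(\frac1{|\mathcal D|}-\beta a_{v,D}\Big)\delta_D.$$

The law of $s$ examples from a task drawn from $Q_v$ is $|\mathcal D|^{-1}\sum_DD^{\otimes s}$, which does not depend on $v$. The same then holds for fewer examples.

*Drawing the tasks.* Inside a shattered set, take a point $x_0$ and $M=\lfloor(d-1)/|X|\rfloor\ge d/(2|X|)$ disjoint copies of $X$ avoiding it. Form $M$ groups of $\tau=\lfloor T/M\rfloor$ tasks, which together contain at least half of all tasks. Leftover tasks are concentrated on $z_0=(x_0,+1)$.

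For each group $i$, draw $v_i$ independently and uniformly from $V$. For each task $t$ in the group, independently draw $D_t'\sim Q_{v_i}$, placed on copy $i$, and set

$$D_t=(1-\gamma/n)\,\delta_{z_0}+(\gamma/n)\,D'_t.$$

Here $\gamma=\frac14\tau^{-1/(s+1)}$ if $n>s$, and $\gamma=\frac14$ otherwise. These tasks are realizable, by a pool that equals $P_{v_i}$ on copy $i$ and is positive at $x_0$.

*Bounding the error.* Fix a task $t$ in group $i$. Let $E$ be the event that $S_t$ contains only $z_0$, and that each other sample in the group has at most $s$ examples different from $z_0$. If $n>s$ then $\Pr[E]\ge1-\gamma-\tau\gamma^{s+1}\ge1/2$. If $n\le s$ then $\Pr[E]\ge3/4$.

The event $E$ is independent of $(v_i,D'_t)$. Conditioned on $E$, so is the whole data set, by the matching above, and hence so is $\hat P$. The pool $\hat P$ fails to fit some $Z_w$ on copy $i$. With conditional probability at least $\beta/|V|$ we have $v_i=w$ and $D_t'=U_w$, in which case $e_t(\hat P)\ge\gamma/(n|X|)$. Averaging over tasks,

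$$\mathbb E\,e(\hat P)\ge\frac{\beta\gamma}{4n|V||X|}.$$

Both claims follow, since $\tau\le2|X|T/d$. ∎

**Theorem 4.** *Let $r=r(k,K)$. There are $c>0$ and $d_0$, depending only on $k$ and $K$, such that for every class of VC dimension $d\ge d_0$ and every $T\ge d$,*

$$\mathcal E_K(n,T)\ge\frac cn\Big(\frac dT\Big)^{1/r}\ \text{ for all }n,\qquad\mathcal E_K(n,T)\ge c\ \text{ for }n<r.$$

**Proof:** Put $s=r-1$. By Lemma 3 it suffices to find an $s$-ambiguous system that no $K$ classifiers fit. If $s=1$, take the graphs of all $2^K$ labelings $f$ of $K$ points, and let $P_f$ contain $f$ and $-f$. From now on $s\ge2$, so $\chi_s>K$.

*A graph of families.* Let $G$ have the maximal $s$-wise intersecting families as vertices. Two are adjacent if one contains a set whose complement lies in the other. These families are closed upwards, so the union of an independent set of them is 2-wise intersecting, and lies in a voting rule. Thus $G$ is not $K$-colorable.

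Each star $\mathcal S_j$ is a vertex adjacent to all others. Indeed, any other vertex has a member that misses $j$, and so contains $[k]\setminus\{j\}$.

*Hajós' construction.* Let $G'$ be $G$ without $\mathcal S_1$ and $\mathcal S_2$. It needs at least $K-1$ colors. Build a graph $\Gamma$ from two copies of $G'$ and three new vertices $u_0,u_1,u_2$. Join $u_0$ and $u_1$ to all of the first copy, join $u_1$ and $u_2$ to all of the second, and join $u_0$ to $u_2$. In a $K$-coloring each copy leaves at most one color unused, which forces the same color on $u_0,u_1,u_2$. So $\Gamma$ is not $K$-colorable.

We claim that each vertex $v$ of $\Gamma$ is sent to a star by some homomorphism $\varphi_v:\Gamma\to G$. Start by mapping both copies identically, with $u_0\mapsto\mathcal S_1$ and $u_2\mapsto\mathcal S_2$. Then complete the map as follows.

- If $v$ is in the first copy, map $u_1$ to $\mathcal S_1$ and change the image of $v$ to $\mathcal S_2$.
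- If $v$ is in the second copy, map $u_1$ to $\mathcal S_2$ and change the image of $v$ to $\mathcal S_1$.
- If $v$ is one of the $u_i$, map $u_1$ to $\mathcal S_1$.

All edges are preserved, because a star is adjacent to every other vertex of $G$.

*The system.* Let $X$ be the set of edges of $\Gamma$. For each edge, one endpoint labels it $+1$ and the other labels it $-1$. Let $Z_w$ consist of the edges at $w$, with the labels given by $w$. No classifier is correct on the sets of two adjacent vertices, so a pool of size $K$ fitting every $Z_w$ would $K$-color $\Gamma$.

To define $P_v$ on an edge $ww'$, choose $A\in\varphi_v(w)$ whose complement lies in $\varphi_v(w')$. Let $h_j$ agree with $w$ if $j\in A$, and with $w'$ otherwise. Then, for every $w$, the examples of $Z_w$ have their agreement sets in $\varphi_v(w)$, so $P_v$ fits any $s$ of them. Since $\varphi_v(v)$ is a star, $P_v$ fits all of $Z_v$. ∎

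**Corollary 5.** *For every class of finite VC dimension $d\ge d_0(k,K)$, the error $\mathcal E_K(n,T)$ tends to zero as $T\to\infty$ if and only if $n\ge r(k,K)$. In that case it is $\tilde\Theta\big(\frac1n(d/T)^{1/r(k,K)}\big)$ for all $T\ge d$.*

Beyond the threshold, more examples per task reduce the error proportionally, but only a larger pool improves the exponent of $T$. Without realizability there is no finite threshold at all.

**Proposition 6.** *Fix $n,K$ and let $d>K$. There is $c>0$ such that, for every $T$, every learner has $\mathbb E\,e(\hat P)\ge\inf_{P\in\mathcal H^k}e(P)+c$ on some tasks.*

**Proof:** Take $m=K+1$ shattered points. For $u\in[-1,1]^m$, let $D_u$ have uniform inputs and $\mathbb E[y\mid x]=u(x)$. Choose a finite set $\mathcal D$ of these tasks whose $n$-th tensor powers span all the $D_u^{\otimes n}$.

For a labeling $f$ and $0<\theta\le1$, the measure $\frac12(D_{\theta f}^{\otimes n}+D_{-\theta f}^{\otimes n})-D_0^{\otimes n}$ is a polynomial in $\theta$ divisible by $\theta^2$. So it equals $\sum_{D\in\mathcal D}a_{f,D}D^{\otimes n}$, where $\sum_Da_{f,D}=0$ and $|a_{f,D}|\le C\theta^2$ for a constant $C$. Draw $f$ uniformly, and then draw the tasks independently from the normalization of

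$$\tfrac12\big(\delta_{D_{\theta f}}+\delta_{D_{-\theta f}}\big)+\sum_{D\in\mathcal D}(C\theta^2-a_{f,D})\,\delta_D.$$

The data are independent of $f$. Since $2^m>2K$, with probability at least $2^{-m}$ the output contains neither $f$ nor $-f$. Compare it with a pool containing both. On the tasks $D_{\pm\theta f}$ the excess error is nonnegative, and it is at least $\theta/m$ in the event above. Other tasks have probability at most $C|\mathcal D|\theta^2$. The expected excess is therefore at least $2^{-m}\theta/m-2C|\mathcal D|\theta^2$, which is positive for small $\theta$. ∎

## 4 Learning with Shared Votes

It remains to choose the voting rules and to compute $r(k,K)$. For lower bounds we use the families

$$\mathcal F_J=\{A:|J\setminus A|\le\ell\},\qquad|J|=r\ell+1,$$

where $\ell\ge0$ is an integer. Each is $r$-wise intersecting. If $|J\cap J'|\le2\ell$, dividing the intersection between $J$ and $J'$ gives disjoint members of $\mathcal F_J$ and $\mathcal F_{J'}$. In that case no voting rule contains both families.

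**Theorem 7.** *We have $r(k,k)=k$ and $r(k,k+1)=\lfloor k/2\rfloor+1$. The second value is attained by adding the majority vote to a consistent pool. Moreover, $r(k,K)=2$ if and only if $K$ is at least the number of voting rules on $[k]$.*

**Proof:** No voting rule contains another. This gives the last claim, and shows that all $k$ stars are needed for every $r$.

Let $\mathcal F$ be $r$-wise intersecting and in no star. Every $A\in\mathcal F$ has $|A|\ge r$. Otherwise $A$, together with one member missing $j$ for each $j\in A$, would give at most $r$ sets with empty intersection. So for $r>k/2$ we have $\mathcal F\subseteq\mathrm{Maj}_{[k]}$, and $\chi_r\le k+1$.

Conversely, take $\ell=1$. For $2\le r<k$ the family $\mathcal F_J$ lies in no star, so $\chi_r\ge k+1$. For $2\le r\le k/2$ there are two $(r+1)$-sets meeting in at most two elements, so $\chi_r\ge k+2$. ∎

For larger pools we use majorities of small groups of hypotheses, as in Figure 1. The *level-$i$ intervals* are obtained by cutting $[k]$ into consecutive intervals of length $2^iL$, the last possibly shorter.

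> **Input:** samples $S_1,\dots,S_T$, and integers $k$ and $L\ge1$.
>
> 1. Find a consistent pool $P\in\mathcal H^k$.
> 2. Let $\mathcal J$ consist of the nonempty sets $J$ that, for some $i\ge0$, lie in a level-$i$ interval and have $|J|\le L/2^i$.
>
> **Output:** $\mathrm{Maj}_J\circ P$ for all $J\in\mathcal J$.

*Figure 1: Learning with shared votes.*

**Theorem 8.** *If $r\ge4k/L+\log k+2$, then the rules of Figure 1 witness $\chi_r\le k8^L$. Conversely, $\chi_r\ge\frac k{12}2^{k/(6r)}$ for every $r\ge2$.*

**Proof:** *Upper bound.* At most $\log L+1\le2^L$ levels contribute to $\mathcal J$, each with at most $k$ intervals. By the estimate $\sum_{j\le a}\binom Nj\le(eN/a)^a$, a level-$i$ interval contributes at most $(e4^i)^{L/2^i}\le4^L$ sets. So $|\mathcal J|\le k8^L$.

Suppose that $\mathcal F$ lies in none of these rules. Starting from $W=[k]$, we intersect $W$ with members of $\mathcal F$ until it is empty. Stage $i=0,1,\dots$ begins with $|W\cap I|\le L/2^i$ for every level-$i$ interval $I$. For each such $I$, perform the following step twice: if $J=W\cap I$ is nonempty, choose $A\in\mathcal F\setminus\mathrm{Maj}_J$ and replace $W$ by $W\cap A$.

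Each step at least halves $|W\cap I|$. A level-$(i+1)$ interval consists of at most two level-$i$ intervals, so the condition holds for the next stage. Each stage also divides $|W|$ by at least four, so $W$ is empty after at most $\frac12\log k+1$ stages. Stage $i$ uses at most $2k/(2^iL)+2$ members of $\mathcal F$, for a total of at most $4k/L+\log k+2$. Thus $\mathcal F$ is not $r$-wise intersecting.

*Lower bound.* We use two known facts.

- (Lovász [13]) Covering the $\sigma$-subsets of a $w$-set by 2-wise intersecting families requires at least $w-2\sigma+2$ families.
- (Frankl, see [7]) Suppose any two members of $\mathcal U$ share at least $q$ elements, and $W$ contains each element independently with probability $p<1/2$. Then $\Pr[W\in\mathcal U]\le(p/(1-p))^q$.

Let $\ell=\lfloor k/(12r)\rfloor$, and let $R_1,\dots,R_{\chi_r}$ attain $\chi_r$. Let $\mathcal U_i$ consist of the sets that contain an $(r\ell+1)$-set $J$ with $\mathcal F_J\subseteq R_i$. Any two members of $\mathcal U_i$ share at least $2\ell+1$ elements. By the first fact, every $W\subseteq[k]$ belongs to at least $|W|-2r\ell$ of the $\mathcal U_i$. Taking expectations with $p=1/3$ and using the second fact,

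$$\chi_r\,2^{-(2\ell+1)}\ge k/3-2r\ell\ge k/6.$$

The claim follows from $2\ell+1\ge k/(6r)-1$. ∎

For very large pools we need a standard covering array estimate [11].

**Lemma 9.** *If $s2^s\ln(2m)<q$, then some pool of $q$ labelings of $m$ points fits every set of at most $s$ examples on distinct points.*

**Proof:** There are at most $(2m)^s$ nonempty such sets. A uniformly random pool misses each with probability at most $e^{-q2^{-s}}$. ∎

**Corollary 10.** *For all $K\ge k\ge2$, with absolute constants,*

$$r(k,K)=\Theta\left(\frac{k}{\log(2K/k)}+\log\Big(2+\frac{k}{\log\log 2K}\Big)\right).$$

**Proof:** *Lower bound.* Let $r=r(k,K)$. Theorem 8 gives $r\ge k/(6\log(12K/k))$, which is the first term.

Put $m=\lfloor\log2K\rfloor$, and suppose $r2^r\ln(2m)<k$. Take the pool $P$ of Lemma 9 with $q=k$ and $s=r$. Each labeling $f$ yields an $r$-wise intersecting family $\{A_P(x,f(x))\}_x$. The families of two different labelings contain complementary sets, so $\chi_r\ge2^m>K$, a contradiction. Hence $2\cdot4^r\ge k/\log\log2K$. With $r\ge2$ this gives the second term.

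*Upper bound.* If $K<8k$, use $r(k,K)\le k$. If $8k\le K\le2^{4k}$, the second term has order $\log k$, and Theorem 8 applies with $L=\lfloor\frac13\log(K/k)\rfloor$.

Let $K>2^{4k}$ and $r\ge2$. Suppose that an $r$-wise intersecting $\mathcal F$ lies in no $\mathrm{Maj}_J$. Then $r-2$ halving steps give an intersection $W$ of members of $\mathcal F$ with $|W|\le k/2^{r-2}$. The traces of $\mathcal F$ on $W$ are 2-wise intersecting, so $\mathcal F$ lies in a voting rule that depends only on $W$. Counting all these rules,

$$\log\chi_r\le k+1+2^{k/2^{r-2}}.$$

This is at most $\log K$ once $k/2^{r-2}\le\log\log K-1$, which holds for an $r$ of the order of the second term. ∎

## 5 Soft Association: Generalization Bounds

Now let each task choose convex weights $\alpha$ and predict with the sign of $\sum_j\alpha_jh_j(x)$, where a tie counts as a mistake. We redefine $e_t(P)$ as the least error over $\alpha$, and denote the resulting minimax error by $\mathcal E_K^{\rm soft}$. The tasks are still realizable by a hard association.

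**Theorem 11.** *Let $r=\lceil\log k\rceil+1$. If $n\ge r$ and $T\ge d$, then returning any consistent pool in $\mathcal H^k$ gives $\mathcal E_k^{\rm soft}(n,T)=\tilde O\big(\frac1n(d/T)^{1/r}\big)$.*

**Proof:** Let $P$ have soft error $\eta_t>0$ on task $t$. Consider the polytope of distributions $\nu$ that satisfy $\eta_t\nu\le D_t$ and whose density with respect to $D_t$ depends only on the agreement set.

For any $\alpha$, conditioning $D_t$ on the mistakes of the $\alpha$-vote gives a $\nu$ in this polytope with $\sum_j\alpha_j\Pr_\nu[h_j(x)=y]\le1/2$. By the minimax theorem, a single $\nu$ satisfies $\Pr_\nu[h_j(x)=y]\le1/2$ for all $j$. The pool fits $r$ draws from $\nu$ with probability at most $k2^{-r}\le1/2$. So $P$ is $(r,\eta_t)$-refutable, and Lemma 1 applies. ∎

**Theorem 12.** *Suppose that $s\ge1$ and $s2^s\ln(2K+2)<k-1$. If $T\ge d\ge K+2$, then both lower bounds of Lemma 3 hold for $\mathcal E_K^{\rm soft}$. They hold even if the pool consists of real-valued functions and the weights are arbitrary reals.*

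**Proof:** Take $m=K+1$ points, and a pool $P$ of $k-1$ labelings as in Lemma 9. For each labeling $f$, let $Z_f$ be its graph and let $P_f$ be $P$ with $f$ appended. This system is $s$-ambiguous.

Any $K$ real functions on these points are orthogonal to some nonzero $a\in\mathbb R^m$. Let $f$ agree with the sign of $a$ wherever $a\ne0$. A linear combination that is correct on all of $Z_f$ would have positive inner product with $a$, which is impossible. So every output has some $Z_f$ on which each choice of weights makes a mistake. This is the only property of the output used in the proof of Lemma 3. ∎

If $k\le K\le\exp(k^{o(1)})$, Theorem 12 allows $s=(1-o(1))\log k$. Throughout this range, the threshold and the exponent of Theorem 11 are therefore optimal up to a factor $1+o(1)$.

**Summary**

We separated the cost of learning a pool of shared hypotheses from the cost of associating tasks with it. For hard association, a covering number of intersecting families determines both the number of examples needed per task and the exponent of the minimax rate. Fixed votes over any consistent pool attain both. Soft association lowers the threshold from $k$ to about $\log k$ without enlarging the pool.

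These results concern vanishing error, and their constants depend heavily on $k$ and $K$. For a fixed target error $\epsilon$ and enough tasks, the VC bound of [5] already shows that about $(\log k)/\epsilon$ examples per task suffice, up to a factor $\log(1/\epsilon)$. The size of the error floor below the threshold remains open, as does the exact threshold for soft association.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

[2] Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[3] J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288, 2002.

[4] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

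[5] K. Crammer and Y. Mansour. Learning multiple tasks using shared hypotheses. In *NIPS*, 2012.

[6] Y. Deng and M. Qiao. Collaborative learning with different labeling functions. In *ICML*, 2024.

[7] P. Frankl and N. Tokushige. *Extremal Problems for Finite Sets*. American Mathematical Society, 2018.

[8] G. Hajós. Über eine Konstruktion nicht $n$-färbbarer Graphen. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 10, 1961.

[9] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

[10] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[11] D. J. Kleitman and J. Spencer. Families of $k$-independent sets. *Discrete Mathematics*, 6, 1973.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

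[13] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25, 1978.

[14] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.
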